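\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\gap}{gap}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Long Curves of Minimax Spirality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what becomes of a planar curve of minimax spirality when its endpoints, end tangents and end curvatures are kept fixed and its length $L$ grows. For all end data, we prove that the optimal bound on the derivative of curvature is $D/L+\gamma\sqrt{D}\,L^{-3/2}+O(L^{-2})$, where $D$ is explicit and $\gamma$ is zero or one of two positive universal constants. When the end curvatures have the same sign, the optimal curves coil up in a bounded region. If, in addition, the osculating circles at the endpoints are not concentric, we determine the osculating circles along every optimal curve to within $O(1/L)$. We show that the curve then consists of $\nu L+O(1)$ Euler spirals, with an explicit $\nu>0$, and that uniqueness fails for a set of lengths with bounded gaps. When the end curvatures have opposite signs, or exactly one of them vanishes, the diameter of an optimal curve is of order $\sqrt{L}$.
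\end{abstract}

\begin{verse} {\bf Key words.} {\sf Minimax spirality, Euler spirals, Optimal control, Bang--bang control, Averaging, Number of switchings.}
\end{verse}

\begin{verse} {\bf AMS subject classifications.} {\sf Primary 49K15, 49J15\ \ Secondary 34C29, 53A04}
\end{verse}

\section{Introduction}

We are concerned with unit-speed curves $z:[0,L]\to\mathbb{C}$ whose signed curvature $\kappa$ is Lipschitz. Kaya, Noakes and Schrader~\cite{KNS} call $\dot\kappa$ the {\em spirality} of $z$, and they define a {\em curve of minimax spirality} to be a solution of
\[
\mbox{(P)}\left\{\begin{array}{rl}
\displaystyle\min_{z(\cdot)} &\ \|\dot\kappa\|_{L^\infty(0,L)} \\[3mm]
\mbox{s.t.} &\ z(0)=z_0\,,\ \ \dot z(0)=v_0\,,\ \ \kappa(0)=\kappa_0\,,\\[2mm]
&\ z(L)=z_f\,,\ \ \dot z(L)=v_f\,,\ \ \kappa(L)=\kappa_f\,,\\[2mm]
&\ |\dot z(t)|=1\,,\ \ |\kappa(t)|\le a\,,\ \mbox{ for all } t\in[0,L]\,.
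\end{array}\right.
\]
Throughout this paper a {\em solution} is a global minimizer, and $b(L)$ is the minimum value.

The length in Problem~(P) is a resource, since a longer curve can change its curvature more gently. We ask how an optimal curve spends this resource when there is plenty of it. With the end data fixed and $L\to\infty$, how fast does $b(L)$ decay, where does the curve go, and how many arcs does it have?

\subsection{Related problems and relevance}

It is shown in~\cite{KNS} that, chattering aside, a solution of (P) is made of Euler spirals, circular arcs and line segments. The classification says nothing about the number of arcs. The computed examples have four or five, except for one that appears to chatter; see also \cite[Remark~16]{KNScurv}. They are checked against necessary conditions only.

The companion problem of minimizing length under a bound on $|\dot\kappa|$ was studied by Boissonnat, C\'er\'ezo and Leblond~\cite{BCL}, and by Sussmann~\cite{Sussmann}, who showed that chattering occurs. The asymptotic results known to us concern distant endpoints. In that regime Kostov and Degtiariova-Kostova constructed paths that are optimal up to an additive constant~\cite{KD1}, and proved that a generic shortest path has infinitely many switchings~\cite{KD2}. Our regime is the opposite one. When the bound on $|\dot\kappa|$ is scaled to one, our endpoints approach each other and the nonzero end curvatures blow up. Long minimizers have also been studied for the elastic energy~\cite{Mugnai,Woj}, where a container forces the curve to coil. Problem~(P) has no container, and the coiling found below is caused by the end curvatures alone.

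While the curvature stays away from zero, a curve of small spirality is a control system with one fast angle. Averaging of such systems is well established. Chaplais~\cite{Chaplais} treated optimal control problems with fast time dependence, and Bombrun and Pomet~\cite{BP} introduced an averaged control system, whose minimum time is a Finsler distance under a rank condition. The special role of the adjoint of the fast angle is discussed in~\cite{DCP}. These works are the source of the ansatz in Section~\ref{sec:limit}. We do not use their theorems, because three features of our question call for other arguments. The length and the terminal value of the fast angle are both prescribed. Counting the arcs of a discontinuous control up to a bounded error requires sharp estimates for exact minimizers. Finally, the angle ceases to be fast at a point of inflection.

\subsection{Contribution}

For arbitrary end data we prove in Theorem~\ref{thm:class} that
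\[
b(L)=\frac{D}{L}+\frac{\gamma\sqrt D}{L^{3/2}}+O\Big(\frac1{L^2}\Big)\,.
\]
The constant $D$ is explicit, and the remainder cannot be improved in general. The constant $\gamma$ is positive if the end curvatures have opposite signs or exactly one of them vanishes, and it is zero otherwise. Its two positive values do not depend on the data. We characterize them variationally but do not evaluate them.

Theorem~\ref{thm:coil} describes every solution when $\kappa_0,\kappa_f>0$ and the centres of the two end osculating circles are a distance $\ell>0$ apart. The answer is simplest when $\ell\min\{\kappa_0,\kappa_f\}\ge\Lambda$, where
\begin{equation}\label{Lambda}
\Lambda:=\sqrt{\frac\pi2}\int_0^{\pi/2}\frac{\cos^2\phi\,d\phi}{(\cos\phi+\phi\sin\phi)^{3/2}}\approx0.8373\,.
\end{equation}
In this case
\begin{equation}\label{closed}
D=\kappa_0+\kappa_f-\frac{\Lambda^2}{\ell}\,,\qquad
\mbox{number of spirals}=\frac{\Lambda^2}{\pi\ell^2D}\,L+O(1)\,.
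\end{equation}
Up to errors of order $1/L$, the curve behaves as follows. It unwinds about the first centre along a single spiral, until its curvature is $\Lambda/\ell$. It then switches twice per turn, so that its centre of curvature travels along the segment to the second centre. Meanwhile its curvature falls to $\sqrt{2/\pi}\,\Lambda/\ell$ and returns to $\Lambda/\ell$. It ends by winding in along another single spiral.

The main step in the proof is to compare a solution with curves that make one turn more and one turn fewer. The maximum principle does not see these competitors. The comparison gives an additional relation along the curve (Lemma~\ref{lem:turn}), analogous to the vanishing of the Hamiltonian in a problem with free terminal time.

Section~\ref{sec:reform} takes the tangent angle as the independent variable and derives the maximum principle in that setting. Section~\ref{sec:coils} proves Theorem~\ref{thm:coil}. Section~\ref{sec:class} treats the remaining end data and completes the classification. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} lists what remains open.

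\section{Reformulation and Maximum Principle}\label{sec:reform}

\begin{assumption}\label{ass:a}
$\max\{|\kappa_0|,|\kappa_f|\}<a\le\infty$.
\end{assumption}

We work with $a=\infty$ until the end of the proof of Theorem~\ref{thm:class}. There we show that, for large $L$, every $a$ allowed by Assumption~\ref{ass:a} gives the same solutions. Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on the end data. We write $f\asymp g$ for $cg\le f\le Cg$.

\subsection{Reformulation}

Write $\dot z=e^{i\theta}$, so that $\kappa=\dot\theta$, and let $u:=\dot\kappa$ be the control. A {\em spiral} is an arc on which $u$ is a nonzero constant. Put $\theta_0:=\theta(0)$ and $\theta_f:=\theta(L)$, and call $\Theta:=\theta_f-\theta_0$ the {\em total turning}. If (P) has an admissible curve then it has a solution, by the Arzel\`a--Ascoli theorem applied to $\kappa$. Every solution satisfies
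\begin{equation}\label{range}
|2\kappa(t)-\kappa_0-\kappa_f|\le L\,b(L)\quad\mbox{for all } t,\qquad |\kappa_f-\kappa_0|\le L\,b(L)\,.
\end{equation}

\begin{remark}
Problem~(P) prescribes $\Theta$ only modulo $2\pi$. The control formulations in~\cite{KNS} specify a real number $\theta_f$. To recover (P) one minimizes over all its admissible values, as we do here.
\end{remark}

Where $\kappa\ne0$, let $r:=1/\kappa$ and let $p:=z+ire^{i\theta}$ be the centre of curvature. The end data determine $p_0:=z_0+iv_0/\kappa_0$ and $p_f:=z_f+iv_f/\kappa_f$ whenever these are defined. On an arc with $\kappa>0$ we can use $\theta$ as the independent variable. With a prime denoting $d/d\theta$,
\begin{equation}\label{ode}
(\kappa^2/2)'=u\,,\quad r'=-ur^3,\quad t'=r\,,\quad z'=re^{i\theta},\quad p'=ir'e^{i\theta}=ur^3(\sin\theta-i\cos\theta)\,.
\end{equation}
A {\em turn} is a $\theta$-interval of length $2\pi$. On any interval, integration by parts gives
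\begin{equation}\label{osc}
\Big|\int f(\theta)\,e^{i\theta}\,d\theta\Big|\le2\sup|f|+\Var f\,.
\end{equation}

For a given $\Theta$, the end conditions and the length are linear in $r$. This makes small errors in them easy to remove.

\begin{lemma}[Correction of End Conditions]\label{lem:corr}
Consider a curve with total turning $\Theta>0$, with $1/C_0\le r\le C_0$, and with $\|u\|_\infty\le C_0/\Theta$. Prescribe new values for its terminal radius, its terminal centre and its length divided by $\Theta$, each within $\eta$ of the old value. If $1/\Theta$ and $\eta$ are small enough, then these values are attained by a curve with the same initial data, the same total turning, and maximum spirality at most $\|u\|_\infty+C\eta/\Theta$. Here $C$ and the required smallness depend only on $C_0$.
\end{lemma}

\begin{proof}
Replace $r$ by $r+f$, where $f(\theta_0)=0$, and put $\sigma:=(\theta_f-\theta)/\Theta$. By \eqref{ode}, the three quantities change by $\int f'$, $i\int f'e^{i\theta}$ and $\int f'\sigma$, respectively. The Gram matrix of $1,\sigma,\cos\theta,\sin\theta$ with respect to $d\theta/\Theta$ tends to a positive definite matrix as $\Theta\to\infty$. The required changes are therefore produced by taking $\Theta f'$ to be a combination of these four functions with coefficients $O(\eta)$. Then $f=O(\eta)$ and $f'=O(\eta/\Theta)$, so
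\[
\frac{|r'+f'|}{(r+f)^3}\le(1+C\eta)\|u\|_\infty+\frac{C\eta}{\Theta}\,,
\]
and the lemma follows because $\|u\|_\infty\le C_0/\Theta$.
\end{proof}

\subsection{Maximum principle for coils}

A family of curves with maximum spirality $\eps\to0$ will be called a family of {\em coils} if $r\asymp1$ and $\Theta\asymp1/\eps$. Along a coil $r'=O(\eps)$, and so $\Var r=O(1)$ on $I:=[\theta_0,\theta_f]$.

Let $f(s,\theta)$ be bounded, uniformly Lipschitz in the vector $s$, and $2\pi$-periodic in $\theta$ with mean $\bar f(s)$. If $s'=O(\eps)$, then freezing $s$ on each turn shows that, on every subinterval of $I$,
\begin{equation}\label{avg}
\eps\int f(s(\theta),\theta)\,d\theta=\eps\int\bar f(s(\theta))\,d\theta+O(\eps)\,.
\end{equation}

Fix a coil with control $u$, and let $g(\theta):=(0,\eps,\cos\theta,\sin\theta)$. For a control $w$ on $I$, or more generally a finite signed measure, define
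\[
r_w(\theta):=\big(\kappa_0^2+2w([\theta_0,\theta])\big)^{-1/2},\qquad
F(w):=(w(I),0,0,0)+\int_I r_w\,g\,d\theta\,.
\]
Thus $r_u=r$, and $F$ records the terminal curvature, the length and the terminal point. Also define
\[
\Psi(\theta)=(\Psi_1,\dots,\Psi_4)(\theta):=(1,0,0,0)-\int_\theta^{\theta_f}r^3g\,.
\]
Both $\Psi$ and $\Psi'$ are $O(1)$, by \eqref{osc}.

\begin{lemma}[Linearization]\label{lem:lin}
If the measure $\mu$ has small enough total variation $\|\mu\|$, then
\[
F(u+\mu)=F(u)+\int_I\Psi\,d\mu+O(\|\mu\|^2)\,,
\]
uniformly in $\eps$.
\end{lemma}

\begin{proof}
Let $m(\theta):=\mu([\theta_0,\theta])$, and write $r_{u+\mu}=r-r^3m+Q(r,m)$. The term $-r^3m$ gives the stated linear part, by Fubini's theorem. For $|m|\le\|\mu\|$ we have $|Q|+|\partial_rQ|\le C\|\mu\|^2$ and $|\partial_mQ|\le C\|\mu\|$. Since $\Var r\le C$ and $\Var m\le\|\mu\|$, the supremum and the variation of $Q(r(\theta),m(\theta))$ are $O(\|\mu\|^2)$. By \eqref{osc} and $\eps\Theta\le C$, so is $\int_IQg$.
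\end{proof}

The next lemma is the maximum principle of~\cite{KNS} in the variable $\theta$. We prove it by the usual separation argument for moment problems~\cite{KN}.

\begin{lemma}[Maximum Principle]\label{lem:pmp}
Suppose that a coil solves {\em (P)} and that $\eps$ is small. Then there is a unit vector $\lambda\in\R^4$ such that $\psi:=\lambda\cdot\Psi$ has finitely many zeros and $u=\eps\sgn\psi$ almost everywhere.
\end{lemma}

\begin{proof}
The vector $U:=\int_Iu\Psi$ lies in the convex set $\{\int_Iw\Psi:\|w\|_\infty\le\eps\}$. Suppose that it is an interior point. Then $U=\int_Iw\Psi$ for some $w$ with $\|w\|_\infty=\eps_1<\eps$. For small $s>0$, the control $u+s(w-u)$ is bounded by $\eps-s(\eps-\eps_1)$, and it changes $F$ by $O(s^2)$. Lemma~\ref{lem:corr} turns it into an admissible curve of maximum spirality less than $\eps$, which is impossible.

So $U$ is a boundary point. A supporting hyperplane gives a unit vector $\lambda$ with $\int u\psi=\eps\int|\psi|$. The derivative $\psi'=r^3(\lambda_2\eps+\lambda_3\cos\theta+\lambda_4\sin\theta)$ has finitely many zeros, unless $\psi\equiv\pm1$. Hence $\psi$ has finitely many zeros, and $u=\eps\sgn\psi$.
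\end{proof}

\section{End Curvatures of the Same Sign}\label{sec:coils}

Throughout this section we assume that $\kappa_0,\kappa_f>0$ and $\ell:=|p_f-p_0|>0$.

\subsection{The limiting family of circles}\label{sec:limit}

For $Y\in\R$, let $V(Y)$, $W(Y)$ and $M(Y)$ be the means over a turn of $\sgn(Y+\sin\theta)$, $\sgn(Y+\sin\theta)\sin\theta$ and $|Y+\sin\theta|$, respectively. The mean of $\sgn(Y+\sin\theta)\cos\theta$ is zero. Explicitly,
\[
(V,W)=\left\{\begin{array}{ll}
\dfrac2\pi\big(\arcsin Y,\ \sqrt{1-Y^2}\big)\,, & \mbox{if } |Y|\le1\,,\\[3mm]
(\sgn Y,\ 0)\,, & \mbox{if } |Y|\ge1\,,
\end{array}\right.
\qquad M=YV+W\,.
\]
The function $M$ is positive, even and convex, with $dM/dY=V$. Define
\[
X(Y):=\int_0^Y\frac{W}{2M^{3/2}}\,,\qquad Z(Y):=\int_0^Y\frac{1}{2M^{1/2}}\,.
\]
Differentiation shows that $X+Z=Y/\sqrt M$. The substitution $Y=\sin\phi$ shows that $2X(1)$ is the constant $\Lambda$ in \eqref{Lambda}.

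\begin{lemma}[Parameters of the Limit]\label{lem:param}
The equations
\begin{equation}\label{param}
\kappa_0=k\sqrt{M(Y_0)}\,,\qquad\kappa_f=k\sqrt{M(Y_f)}\,,\qquad\ell=\frac{X(Y_f)-X(Y_0)}{k}
\end{equation}
define a $C^1$ diffeomorphism from $\Omega:=\{(k,Y_0,Y_f):k>0,\ Y_0<Y_f,\ Y_0<1,\ Y_f>-1\}$ onto $(0,\infty)^3$.
\end{lemma}

\begin{proof}
By the symmetry $(Y_0,Y_f)\mapsto(-Y_f,-Y_0)$ we may assume that $\kappa_0\le\kappa_f$. Then $Y_f>0$ and $Y_f\ge|Y_0|$. The first two equations determine $k$ and $Y_f$ as continuous functions of $Y_0$. Here $Y_0$ ranges over $(-\infty,1)$ if $\kappa_0<\kappa_f$, and over $(-\infty,0)$ if $\kappa_0=\kappa_f$. The third equation then gives a function $\ell(Y_0)$, which tends to $\infty$ at the lower end of this range and to $0$ at the upper end.

This function is strictly decreasing. For $Y_0\le0$, lowering $Y_0$ raises both $Y_f$ and $1/k$. For $0\le Y_0<1$, the substitution $\kappa=k\sqrt{M(Y)}$ gives
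\[
\ell=\int_{\kappa_0}^{\kappa_f}\frac{W(Y)}{V(Y)}\,\frac{d\kappa}{\kappa^2}\,.
\]
Raising $Y_0$ lowers $k$, and so raises $Y$ for each fixed $\kappa$. The ratio $W/V$ decreases strictly on $(0,1]$ and vanishes afterwards, so $\ell$ decreases strictly. Hence the map is a bijection.

Let $A:=V/(2M)$ and $X_Y:=dX/dY$. The Jacobian determinant of $(\ln\kappa_0,\ln\kappa_f,\ell)$ with respect to $(\ln k,Y_0,Y_f)$ is $1/k$ times
\[
A(Y_f)X_Y(Y_0)-A(Y_0)X_Y(Y_f)-A(Y_0)A(Y_f)\big(X(Y_f)-X(Y_0)\big)\,.
\]
If $Y_0\le0$, the three terms, taken with their signs, are nonnegative and not all zero. If $0<Y_0<1$, the expression equals $A(Y_0)A(Y_f)(B(Y_0)-B(Y_f))$, where $B:=X+W/(V\sqrt M)$. On $(0,1)$ we have $dB/dY=M^{-1/2}\,d(W/V)/dY<0$, and $B$ is constant on $[1,\infty)$. So the determinant is positive in both cases.
\end{proof}

From now on $(k,Y_0,Y_f)$ denotes the solution of \eqref{param} in $\Omega$ for the given end data. Set
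\begin{equation}\label{constants}
D:=k\big(Z(Y_f)-Z(Y_0)\big)\,,\quad
\tau:=\frac{k^2(Y_f-Y_0)}{2D}\,,\quad
\nu:=\frac{k^2\big(\min\{Y_f,1\}-\max\{Y_0,-1\}\big)}{2\pi D}\,.
\end{equation}
All three are positive. Since $X+Z=Y/\sqrt M$ and $|Y|\le M$,
\begin{equation}\label{Dless}
D=\kappa_f\frac{Y_f}{M(Y_f)}-\kappa_0\frac{Y_0}{M(Y_0)}-k^2\ell<\kappa_0+\kappa_f\,.
\end{equation}

\begin{remark}[Closed Form]\label{rem:closed}
If $\ell\min\{\kappa_0,\kappa_f\}\ge\Lambda$, then \eqref{param} is solved by $k=\Lambda/\ell$, $Y_0=-\kappa_0^2/k^2\le-1$ and $Y_f=\kappa_f^2/k^2\ge1$. This gives the constants in \eqref{closed}, and $\tau=(\kappa_0^2+\kappa_f^2)/(2D)$.
\end{remark}

\begin{lemma}[Solutions Are Coils]\label{lem:arecoils}
For large $L$, Problem~{\em (P)} has solutions. They form a family of coils, with $\eps=b(L)\asymp1/L$.
\end{lemma}

\begin{proof}
We first construct a competitor. Rotate the plane so that $p_f-p_0=\ell$. Choose $\theta_f$ with $e^{i\theta_f}=v_f$ and $|\Theta-\tau L|\le\pi$, and put $\eps:=\tau D/\Theta$. Let $Y$ increase affinely from $Y_0$ to $Y_f$ on $I$, so that $Y'=2\eps/k^2$. Apply the control $u:=\eps\sgn(Y+\sin\theta)$, starting from the given initial data.

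Freezing $Y$ on a turn changes $u$ only on a set of measure $O(\sqrt\eps)$. Summing over the turns in \eqref{ode} therefore gives $\kappa^2=k^2M(Y)+o(1)$ uniformly on $I$, and then
\[
p(\theta_f)-p_0=\eps\int_IW(Y)\,r^3+o(1)=\ell+o(1)\,,\qquad\eps\int_Ir=D+o(1)\,.
\]
So the length divided by $\Theta$ is $L/\Theta+o(1)$. Lemma~\ref{lem:corr}, with $\eta=o(1)$, yields an admissible curve and the bound $L\,b(L)\le D+o(1)$.

Now consider a solution, and let $\eps=b(L)$. By \eqref{range} and \eqref{Dless} we have $\kappa\asymp1$. Hence $\Theta\asymp L$ and $\eps\Theta\le C$. The last equation in \eqref{ode} gives $\ell\le C\eps\Theta$.
\end{proof}

\subsection{Structure of the solutions}

In this subsection we consider an arbitrary solution of (P), with $L$ large and $\eps=b(L)$. Rotating the plane shifts $\theta$ and rotates $(\lambda_3,\lambda_4)$, so we may assume in Lemma~\ref{lem:pmp} that $\lambda_4=0$ and $\lambda_3\ge0$.

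\begin{lemma}[Switching Function]\label{lem:window}
After multiplication by a positive number, $\lambda=(\lambda_1,-H,1,0)$ with $\lambda=O(1)$. The function $Y:=\kappa^3\psi-\sin\theta$ is $O(1)$, and
\begin{equation}\label{psi}
\psi=r^3(Y+\sin\theta)\,,\qquad\psi'=r^3(\cos\theta-\eps H)\,,\qquad Y'=\eps\big(3r^2|Y+\sin\theta|-H\big)\,.
\end{equation}
Moreover, $|Y|\le1-c$ on an interval $J\subset I$ of length at least $c/\eps$.
\end{lemma}

\begin{proof}
Start with $|\lambda|=1$, and let $S:=\kappa^3\psi-\lambda_3\sin\theta$. Since $(\kappa^3)'=3\kappa u$ and $u\psi=\eps|\psi|$,
\[
S'=\eps\big(\lambda_2+3\kappa|\psi|\big)=O(\eps)\,.
\]
It suffices to prove that $\max_I(\lambda_3-|S|)\ge c$. Indeed, this gives $\lambda_3\ge c$, and all the assertions follow on dividing by $\lambda_3$.

Suppose otherwise. Then there is a sequence of solutions, with $L\to\infty$, along which $\lambda$ converges and $|S|\ge\lambda_3-o(1)$ on $I$.

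If $\lim\lambda_3>0$, then $S$ has constant sign, and $\psi$ has the same sign except where $|\sin\theta|\ge1-o(1)$. If $\lim\lambda_3=0$, then $\psi=\lambda_1+\lambda_2\Psi_2+o(1)$, where $\Psi_2'\asymp\eps$. In that case either $\lambda_2\to0$ and $|\lambda_1|\to1$, or $\lambda_1+\lambda_2\Psi_2$ is monotone with slope at least $c\eps$ in modulus.

In every case $u$ agrees, outside a set of measure $o(1/\eps)$, with a function that takes the values $\pm\eps$ and changes sign at most once. By \eqref{ode} and \eqref{osc}, $p_f-p_0=o(1)$. This contradicts $\ell>0$.
\end{proof}

Recall that $U=\int_Iu\Psi=O(1)$. By \eqref{avg} and \eqref{psi},
\begin{equation}\label{normal}
\lambda\cdot U=\eps\int_I|\psi|=\eps\int_Ir^3M(Y)+O(\eps)\asymp1\,.
\end{equation}
The next lemma shows that $\lambda$ gives the cost of a small change in the end conditions, with an error that is uniform in $\eps$.

\begin{lemma}[Moving the Switching Points]\label{lem:move}
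Let $P\in\R^4$ with $P=O(\eps)$, and let $\beta:=\lambda\cdot P/\lambda\cdot U$. There is a control $w$ on $I$ such that
\[
\|w\|_\infty=(1+\beta)\,\eps\,,\qquad\int_I(w-u)\Psi=P+O(\eps^2)\,,
\]
and $\int_K|w-u|=O(\eps^2)$ on every turn $K\subset I$.
\end{lemma}

\begin{proof}
Consider the intervals between consecutive zeros of $\cos\theta$ that lie in $J$. On them, $Y+\sin\theta$ has the sign of $\sin\theta$ where $|\sin\theta|>1-c$. Elsewhere on them its derivative $\cos\theta+O(\eps)$ is bounded away from zero. So each of these intervals contains exactly one switching point. Call these points $\theta_1<\dots<\theta_n$. Then $n\asymp1/\eps$ and $\theta_{j+1}-\theta_j\asymp1$. The numbers $\cos\theta_j$ alternate in sign and are bounded away from zero.

Let $\Phi:=(\Psi_1,\Psi_2,\Psi_4)$. We claim that the matrix $G:=\eps\sum_j\Phi(\theta_j)\Phi(\theta_j)^T$ has a bounded inverse. Take a unit vector $(\xi_1,\xi_2,\xi_4)$, let $f:=\xi_1+\xi_2\Psi_2+\xi_4\Psi_4$, and write $|f|_*^2:=\eps\sum_jf(\theta_j)^2$. We have
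\begin{align*}
\Psi_4(\theta_{j+1})-\Psi_4(\theta_j)&=r(\theta_j)^3(\cos\theta_j-\cos\theta_{j+1})+O(\eps)\,,\\
\Psi_2(\theta_{j+1})-\Psi_2(\theta_j)&\asymp\eps\,.
\end{align*}
Taking consecutive differences of $f$ gives $|f|_*\ge c|\xi_4|-C\eps$. The second relation also shows that the bounded numbers $\Psi_2(\theta_j)$ have variance at least $c$, whence $|f|_*\ge c(|\xi_1|+|\xi_2|)-C|\xi_4|$. The two inequalities together give $|f|_*\ge c$, which proves the claim.

The vector $P-\beta U$ is $O(\eps)$. Let $q\in\R^3$ consist of its first, second and fourth components, and put $d_j:=\frac12\Phi(\theta_j)\cdot G^{-1}q=O(\eps)$. Then
\[
2\eps\sum_jd_j\Psi(\theta_j)=P-\beta U\,.
\]
Indeed, three of the components agree by construction. The remaining one agrees because both sides are orthogonal to $\lambda$ and $\lambda_3=1$.

Let $\tilde u$ be obtained from $u$ by moving each $\theta_j$ to $\theta_j+s_jd_j$, where $s_j$ is the sign of $u$ just before $\theta_j$. The $j$th move changes $\int u\Psi$ by $2\eps d_j\Psi(\theta_j)+O(\eps^3)$, and it changes $u$ by $O(\eps^2)$ in $L^1$. Since $\beta=O(\eps)$, the control $w:=(1+\beta)\tilde u$ has the required properties.
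\end{proof}

\begin{lemma}[One Turn More or Fewer]\label{lem:turn}
Uniformly on $I$, one has $r^2M(Y)=H+O(\eps)$.
\end{lemma}

\begin{proof}
Fix a turn $K=[\alpha,\alpha+2\pi]\subset I$, and put
\[
P:=\Psi(\alpha)\int_Ku+\int_Kr\,g\,.
\]
Then $P=O(\eps)$, since $r'=O(\eps)$ and $\int_Ke^{i\theta}\,d\theta=0$. Choose a sign, and let $w$ be the control that Lemma~\ref{lem:move} gives for the vector $\mp P$. For the upper sign, form a control $w^+$ on $[\theta_0,\theta_f+2\pi]$ by running through $w|_K$ twice. For the lower sign, form a control $w^-$ on $[\theta_0,\theta_f-2\pi]$ by omitting $w|_K$. In both cases the terminal tangent is still $v_f$.

Define $F(w^\pm)$ by the same formula as before, on the new interval. Let $\Delta:=\int_Kw$, and let $\delta_\alpha$ denote the unit mass at $\alpha$. Since $g$ is periodic, we have the exact identities
\[
F(w^+)=F(w+\Delta\,\delta_\alpha)+\int_Kr_w\,g\,,\qquad
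F(w^-)=F(w-\Delta\,\delta_{\alpha+2\pi})-\int_Kr_w\,g\,.
\]
Here $\Delta=\int_Ku+O(\eps^2)=O(\eps)$, $\|w-u\|_{L^1}=O(\eps)$ and $\Psi(\alpha+2\pi)=\Psi(\alpha)+O(\eps)$. Also, $r_w-r$ is $O(\eps)$, and by \eqref{ode} its variation on $K$ is $O(\eps^2)$. Hence $\int_K(r_w-r)g=O(\eps^2)$. Lemma~\ref{lem:lin} now gives
\[
F(w^\pm)=F(u)+\int_I(w-u)\Psi\pm P+O(\eps^2)=F(u)+O(\eps^2)\,.
\]
By Lemma~\ref{lem:corr} with $\eta=O(\eps^2)$, there is an admissible curve whose maximum spirality is at most
\[
\Big(1\mp\frac{\lambda\cdot P}{\lambda\cdot U}\Big)\eps+C\eps^3.
\]
For both signs this is at least $b(L)=\eps$. By \eqref{normal}, $\lambda\cdot P=O(\eps^2)$.

It remains to compute $\lambda\cdot P=\psi(\alpha)\int_Ku+\int_Kr\cos\theta-\eps H\int_Kr$. By \eqref{psi} and by integration by parts, respectively,
\[
\psi(\alpha)\int_Ku=\int_Kur^3(Y+\sin\alpha)+O(\eps^2)\,,\qquad
\int_Kr\cos\theta=\int_Kur^3(\sin\theta-\sin\alpha)\,.
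\]
Since $u(Y+\sin\theta)=\eps|Y+\sin\theta|$, freezing $r$ and $Y$ at any point of $K$ gives
\[
\lambda\cdot P=2\pi\eps\,r\,\big(r^2M(Y)-H\big)+O(\eps^2)\,.
\]
The turns contained in $I$ cover $I$, so the lemma follows.
\end{proof}

We can now integrate the equations of a solution.

\begin{theorem}[Shape and Number of Spirals]\label{thm:coil}
Let $\kappa_0,\kappa_f>0$ and $p_0\ne p_f$, and let $k,Y_0,Y_f,D,\tau,\nu$ be given by \eqref{param} and \eqref{constants}. Then $b(L)=D/L+O(L^{-2})$, and for large $L$ every solution of {\em (P)} has the following properties.
\begin{enumerate}
\item[(i)] It is a concatenation of $\nu L+O(1)$ spirals, on which $\dot\kappa$ is alternately $b(L)$ and $-b(L)$. Its total turning is $\tau L+O(1)$.
\item[(ii)] Define $y=y(t)$ by $Z(y)=Z(Y_0)+Dt/(kL)$. Then, uniformly for $t\in[0,L]$,
\[
\kappa(t)=k\sqrt{M(y)}+O(1/L)\,,\qquad
p(t)=p_0+\frac{X(y)-X(Y_0)}{k\ell}\,(p_f-p_0)+O(1/L)\,.
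\]
There is no switching where $|y|>1+C/L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:turn} shows that $H\asymp1$. Put $\bar k:=H^{-1/2}$. By \eqref{psi}, \eqref{avg} and Lemma~\ref{lem:turn},
\[
Y(\theta)-Y(\theta_0)=\eps\int_{\theta_0}^\theta\big(3r^2M(Y)-H\big)+O(\eps)=2\eps H(\theta-\theta_0)+O(\eps)\,.
\]
Thus $Y=\bar Y+O(\eps)$ for an affine function $\bar Y$ of slope $2\eps/\bar k^2$. Denote its end values by $\bar Y_0$ and $\bar Y_f$. Using Lemma~\ref{lem:turn} again, and then $t'=r$, we get
\begin{equation}\label{kt}
\kappa=\bar k\sqrt{M(\bar Y)}+O(\eps)\,,\qquad\eps t=\bar k\big(Z(\bar Y)-Z(\bar Y_0)\big)+O(\eps)\,.
\end{equation}

For the centre, \eqref{ode} and \eqref{psi} give the exact relations
\[
\operatorname{Im}p'=-\eps|\psi|'+\eps Hr'\,,\qquad\operatorname{Re}p'=\eps r^3|Y+\sin\theta|+Yr'\,.
\]
The first shows that $\operatorname{Im}(p-p_0)=O(\eps)$. To integrate the second, let $\bar r:=1/(\bar k\sqrt{M(\bar Y)})=r+O(\eps)$. We apply \eqref{avg} to the first term. In the second term we replace $Y$ by $\bar Y$ and then, integrating by parts, $r$ by $\bar r$. Each step causes an error $O(\eps)$. Since $M-YV=W$,
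\begin{equation}\label{centre}
p-p_0=\int_{\theta_0}^\theta\big(\eps\,\bar r^3M(\bar Y)+\bar Y\bar r'\big)+O(\eps)=\frac{X(\bar Y)-X(\bar Y_0)}{\bar k}+O(\eps)\,.
\end{equation}
In particular $p_f-p_0=\ell+O(\eps)$ in the present coordinates.

Since $|\bar Y|<1$ on $J$, the point $(\bar k,\bar Y_0,\bar Y_f)$ lies in $\Omega$. By \eqref{kt} and \eqref{centre} it satisfies \eqref{param} up to $O(\eps)$. Lemma~\ref{lem:param} therefore gives
\[
(\bar k,\bar Y_0,\bar Y_f)=(k,Y_0,Y_f)+O(\eps)\,.
\]
Taking $t=L$ in \eqref{kt} yields $\eps L=D+O(\eps)$, which is the formula for $b(L)$. It follows that $\bar Y=y+O(1/L)$, and \eqref{kt} and \eqref{centre} become the formulas in (ii). Also $1/\eps=L/D+O(1)$, so $\Theta=\bar k^2(\bar Y_f-\bar Y_0)/(2\eps)=\tau L+O(1)$.

Finally, we count the sign changes of $\psi=r^3(\bar Y+\sin\theta+O(\eps))$. There are none where $|\bar Y|>1+C\eps$. The two subintervals of $I$ defined by $|\bar Y|\le1+C\eps$ and by $|\bar Y|<1-C\eps$ both have length $\pi\nu L+O(1)$. On the smaller one, $\psi$ changes sign between any two consecutive zeros of $\cos\theta$. This gives at least $\nu L-O(1)$ switchings. By \eqref{psi}, $\psi'$ has two zeros per turn, so Rolle's theorem allows at most $\nu L+O(1)$ zeros of $\psi$ on the larger one.
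\end{proof}

\begin{corollary}[Recurrent Nonuniqueness]\label{cor:nonuniq}
Under the hypotheses of Theorem~\ref{thm:coil} there is a constant $C$ with the following property. For every large $L_1$, the interval $[L_1,L_1+C]$ contains a length for which {\em (P)} has two solutions with different total turning.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:corr} to a solution, changing only its length. This shows that $b$ is upper semicontinuous at every large $L$. By the Arzel\`a--Ascoli theorem, for each $\Theta$ the set of $L\in[L_1,L_1+C]$ having a solution of total turning $\Theta$ is therefore closed. By Theorem~\ref{thm:coil}(i), finitely many of these sets cover the interval, and if $C$ is large then no single one does. Since the interval is connected, two of them meet.
\end{proof}

\section{Classification of Long Curves}\label{sec:class}

If the curvature has to vanish somewhere, the cheapest way to change it is along a single Euler spiral. The ends of that spiral are a distance of order $\sqrt L$ apart, whereas the prescribed endpoints are fixed. We show that the cost of closing this gap is given by a problem with no parameters.

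Let $\mathcal C_1$ and $\mathcal C_2$ be the sets of unit-speed curves, defined on $[0,\infty)$ and on $\R$ respectively, such that
\[
z(0)=0\,,\quad\theta(0)=\kappa(0)=0\,,\quad|\dot\kappa|\le1\,,\quad\exc(z):=\int(1-\dot\kappa)\,dt<\infty\,.
\]
We call $\exc(z)$ the {\em excess}. For such a curve, $|t|-\exc(z)\le\kappa(t)\sgn t\le|t|$. Since $|\dot p|\le\kappa^{-2}$ and $|z-p|=1/|\kappa|$, the curve has a limit point at each infinite end, and
\begin{equation}\label{tail}
|z(t)-z(\pm\infty)|\le\frac{2}{|t|-\exc(z)}\qquad\mbox{for }\pm t>\exc(z)\,.
\end{equation}
Define $\gap(z):=z(\infty)$ on $\mathcal C_1$ and $\gap(z):=z(\infty)-z(-\infty)$ on $\mathcal C_2$, and let
\begin{equation}\label{gamma}
\gamma_j:=\inf\{\exc(z):z\in\mathcal C_j\,,\ \gap(z)=0\}\,,\qquad j=1,2\,.
\end{equation}

\begin{lemma}[Universal Constants]\label{lem:gamma}
$0<\gamma_j<\infty$ for $j=1,2$.
\end{lemma}

\begin{proof}
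Take a curve in $\mathcal C_j$ whose curvature vanishes at three points with tangents $1$, $e^{2\pi i/3}$ and $e^{4\pi i/3}$. For instance, let the graph of $\kappa$ on $[0,\infty)$ begin with two triangles of area $2\pi/3$, and let $\dot\kappa=1$ elsewhere. By inserting line segments at the three points we can add any vector to the gap, while keeping the excess finite. So $\gamma_j<\infty$.

If $\exc(z_n)\to0$, then $z_n$ converges locally uniformly to the spiral with $\kappa(t)=t$. By \eqref{tail}, $\gap(z_n)\to j\int_0^\infty e^{it^2/2}\,dt\ne0$. So $\gamma_j>0$.
\end{proof}

\begin{lemma}[Adjusting the Gap]\label{lem:gap}
For every $E>0$ there are positive $C$, $T$ and $\delta_0$, depending only on $E$, with the following property. Let $z\in\mathcal C_j$ and $\zeta\in\mathbb{C}$, with $\exc(z)\le E$ and $|\gap(z)|,|\zeta|\le\delta\le\delta_0$. Then there is $\tilde z\in\mathcal C_j$ such that
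\[
\gap(\tilde z)=\zeta\,,\qquad|\exc(\tilde z)-\exc(z)|\le C\delta\,.
\]
If $z$ has spirality $1$ for $|t|\ge T_1$, where $T_1\ge T$, then $\tilde z$ has spirality $1$ wherever its curvature exceeds $T_1$ in modulus.
\end{lemma}

\begin{proof}
Let $T\ge2(E+1+2\pi)$ and $0<\eta\le1/16$, both to be chosen. We modify $z$ in three steps.

First, magnify $z$ by the factor $1+\eta$. This reduces the bound on its spirality to $(1+\eta)^{-2}$. We continue to label points by their parameter $t$ on $z$, and $r$, $\kappa$, $u$ continue to refer to $z$.

Second, restore the original control on the tail $t\ge T$, where $\kappa\ge T/2$. That is, as a function of $\theta$, replace the radius $(1+\eta)r$ by
\[
\tilde r:=(\kappa^2-d)^{-1/2},\qquad d:=\kappa(T)^2\big(1-(1+\eta)^{-2}\big)\le2\eta T^2.
\]
The curvature remains continuous, and by \eqref{ode} the control on the tail is $u(\theta)$. Since $d\,r^2\le8\eta$, we have $\tilde r/r=1+O(\eta)$ and $\tilde r'-(1+\eta)r'=O(\eta r^3)$, with absolute constants. The function $\tilde r-(1+\eta)r$ vanishes at both ends of the tail. Integration by parts shows that this step moves the limit point by
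\[
O(\eta)\int r^3\,d\theta=O(\eta)\int_T^\infty\frac{dt}{\kappa^2}=O(\eta/T)\,,
\]
again with an absolute constant. If $j=2$, treat the other tail in the same way, with its direction reversed.

Third, consider the turn $[\alpha,\alpha+2\pi]$ that starts at $t=E+1$. It ends before $t=T$, and on it $1\le\kappa\le E+1+2\pi$. On this turn add
\[
f:=\xi_1\big(\cos(\theta-\alpha)-1\big)+\xi_2\sin(\theta-\alpha)
\]
to the radius. The function $f$ vanishes at both ends of the turn, and it adds $\pi e^{i\alpha}(\xi_1+i\xi_2)$ to the gap. If this vector has modulus at most $c_1\eta$, for a suitable $c_1>0$ depending only on $E$, then $|f|\le\eta r$ and
\[
|(1+\eta)r'+f'|\le(1+\eta)r^3+|f'|\le\big((1+\eta)r+f\big)^3.
\]
So the spirality remains at most $1$ in modulus.

Now fix $T$ so large that the second step changes the gap by at most $c_1\eta/2$, and take $\eta:=6\delta/c_1$. After two steps the gap is within $3\delta+c_1\eta/2=c_1\eta$ of $\zeta$, and the third step makes it equal to $\zeta$.

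The excess of a tail, $\int(1-u)r\,d\theta$, changes by $O(\eta E)$. The excess of the remaining part is its length minus its increment of curvature, and this changes by $O(\eta T)$. The last assertion holds because $|\tilde\kappa|\le|\kappa|\le|t|$ at corresponding points, and the control on the tails is unchanged.
\end{proof}

\begin{lemma}[Cost of an Inflection]\label{lem:infl}
Let $\kappa_0\le0<\kappa_f$ and $D:=\kappa_f-\kappa_0$. Put $j=1$ if $\kappa_0=0$, and $j=2$ otherwise. Then
\[
b(L)=D/L+\gamma_j\sqrt D\,L^{-3/2}+O(L^{-2})\,,
\]
and every solution has diameter $O(\sqrt L)$.
\end{lemma}

\begin{proof}
We may assume that $z_0=0$ and $v_0=1$. Let $\omega:=p_f$ if $j=1$, and $\omega:=p_f-p_0$ if $j=2$. Let $m$ be half the smallest nonzero number among $|\kappa_0|$ and $\kappa_f$.

For the upper bound, define $\eps>0$ by $\eps L=D+\gamma_j\sqrt\eps$. Then $\eps=D/L+\gamma_j\sqrt D\,L^{-3/2}+O(L^{-2})$. Choose a curve in $\mathcal C_j$ with zero gap and excess at most $\gamma_j+\sqrt\eps$. Replace its spirality by $1$ for $|t|\ge m/\sqrt\eps$. This does not increase the excess, and by \eqref{tail} it leaves a gap $O(\sqrt\eps)$. Lemma~\ref{lem:gap} now gives a curve $\tilde z$ with gap $\sqrt\eps\,\omega$ and $\exc(\tilde z)\le\gamma_j+C\sqrt\eps$. Applying that lemma to $\tilde z$, with $\zeta=0$, shows that also $\exc(\tilde z)\ge\gamma_j-C\sqrt\eps$.

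Magnify $\tilde z$ by $1/\sqrt\eps$. The result has gap $\omega$ and $|\dot\kappa|\le\eps$, with $\dot\kappa=\eps$ wherever $|\kappa|>m$. Cut it at the point where $\kappa=\kappa_f$ and, if $j=2$, at the point where $\kappa=\kappa_0$. The discarded tails carry no excess, so the remaining piece has length
\[
D/\eps+\exc(\tilde z)/\sqrt\eps=L+O(1)\,.
\]
On each discarded tail $u$ is constant and $r$ is monotone. By \eqref{ode} and \eqref{osc}, the centre of curvature at each cut is within $O(\eps)$ of the corresponding limit point.

If $j=2$, translate the piece so that its initial centre is $p_0$, and prefix less than a turn of its initial osculating circle, starting at $z_0$. For both values of $j$, append less than a turn of the terminal osculating circle, ending with tangent $v_f$. The curve now meets all the constraints of (P), except that its terminal centre is $p_f+O(\eps)$ and its length is $L+O(1)$. Its final part, on which $\kappa\ge\kappa_f/2$, has total turning of order $1/\eps$. Lemma~\ref{lem:corr}, applied to that part with $\eta=O(\eps)$, gives $b(L)\le\eps+O(\eps^2)$.

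For the lower bound, take a solution and write $b=b(L)$, so that $b\ge D/L$. Shrink the solution by the factor $\sqrt b$. Extend it to infinity, with spirality $1$, at each end where the curvature is nonzero. After a shift of the parameter and a rigid motion, we obtain a curve $z\in\mathcal C_j$ with
\[
\exc(z)=(bL-D)/\sqrt b\,.
\]
This is $O(1)$, by the upper bound. The extensions start at points with $|t|\ge|\kappa|\ge2m/\sqrt b$, so \eqref{tail} gives $\gap(z)=O(\sqrt b)$. Lemma~\ref{lem:gap}, with $\zeta=0$, yields $\gamma_j\le\exc(z)+C\sqrt b$. Hence
\[
bL\ge D+\gamma_j\sqrt b-Cb\ge D+\gamma_j\sqrt{D/L}-C/L\,.
\]
Finally, \eqref{tail} bounds the diameter of $z$ in terms of its excess. So the solution has diameter $O(1/\sqrt b)=O(\sqrt L)$.
\end{proof}

Theorem~\ref{thm:coil} and Lemma~\ref{lem:infl} leave only two degenerate kinds of end data, which we include in the following statement.

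\begin{theorem}[Classification of Long Curves]\label{thm:class}
Fix any end data, and let Assumption~\ref{ass:a} hold. For large $L$, Problem~{\em (P)} has solutions, they are the same as for $a=\infty$, and
\begin{equation}\label{main}
b(L)=\frac DL+\frac{\gamma\sqrt D}{L^{3/2}}+O\Big(\frac1{L^2}\Big)\,.
\end{equation}
The constants $D$ and $\gamma$, and the order of the diameter of every solution, are as follows, with $\gamma_1,\gamma_2>0$ defined in \eqref{gamma}.
\begin{center}
\upshape\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllcc}
\hline
& End data & $D$ & $\gamma$ & Diameter\\
\hline
(a) & $\kappa_0\kappa_f>0$, $p_0\ne p_f$ & \eqref{constants}, for $|\kappa_0|,|\kappa_f|,\ell$ & $0$ & $\asymp1$\\
(b) & $\kappa_0\kappa_f>0$, $p_0=p_f$ & $|\kappa_f-\kappa_0|$ & $0$ & $\asymp1$\\
(c) & exactly one of $\kappa_0,\kappa_f$ is zero & $|\kappa_f-\kappa_0|$ & $\gamma_1$ & $\asymp\sqrt L$\\
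(d) & $\kappa_0\kappa_f<0$ & $|\kappa_f-\kappa_0|$ & $\gamma_2$ & $\asymp\sqrt L$\\
(e) & $\kappa_0=\kappa_f=0$ & $0$ & $0$ & $\asymp L$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Let $a=\infty$ first. Reflection replaces $(\kappa_0,\kappa_f)$ by $(-\kappa_0,-\kappa_f)$, and reversal replaces it by $(-\kappa_f,-\kappa_0)$. So \eqref{main} follows from Theorem~\ref{thm:coil} in case~(a), and from Lemma~\ref{lem:infl} in cases (c) and~(d).

In case~(b) we may assume that $\kappa_0,\kappa_f>0$. Start from the initial data, and let the curvature vary affinely from $\kappa_0$ to $\kappa_f$ over the length $L$. By \eqref{ode} and \eqref{osc}, the centre moves by $O(1/L)$. Append less than a turn of the terminal circle to reach the tangent $v_f$, and apply Lemma~\ref{lem:corr} with $\eta=O(1/L)$. This gives $b(L)\le D/L+O(L^{-2})$. The lower bound is in \eqref{range}.

In case~(e), fix a smooth curve with end tangents $v_0$ and $v_f$ whose curvature vanishes at both ends, and also at three points with tangents $1$, $e^{2\pi i/3}$ and $e^{4\pi i/3}$. Insert line segments at these three points. Adding the same amount to all three segments changes the length but not the chord. So, for a large fixed $L_0$, we obtain curves of length $L_0$ and bounded spirality with any chord of modulus at most $1$. Choosing the chord $(z_f-z_0)L_0/L$ and magnifying by $L/L_0$ gives $b(L)=O(L^{-2})$.

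We turn to the diameters. In cases (a) and~(b), \eqref{range} gives $|\kappa|\asymp1$, and the centre travels a distance at most $CL\,b(L)=O(1)$. So the diameter is of order $1$. In the other cases the curvature vanishes at some $t_*$, and $|\theta(t)-\theta(t_*)|\le b(L)(t-t_*)^2/2$. Hence the diameter is at least $c\min\{b(L)^{-1/2},L\}$. The matching upper bound is in Lemma~\ref{lem:infl} for (c) and~(d), and it is trivial for~(e).

Finally, every solution satisfies $\max|\kappa|\le\max\{|\kappa_0|,|\kappa_f|\}+o(1)$. In case~(a) this follows from Theorem~\ref{thm:coil}(ii) and the convexity of $M$. In the other cases it follows from \eqref{range}, because $L\,b(L)\to|\kappa_f-\kappa_0|$. Under Assumption~\ref{ass:a}, all solutions for $a=\infty$ are therefore admissible for the constrained problem when $L$ is large. The two problems then have the same value and the same solutions.
\end{proof}

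In particular, Theorem~\ref{thm:coil} and Corollary~\ref{cor:nonuniq} hold under Assumption~\ref{ass:a}, once $L$ is large enough in terms of $a$ and the end data.

\begin{remark}[Shortest Paths]
Consider the problem in~\cite{BCL,KD1,KD2,Sussmann} of finding a shortest curve with the given end data and $|\dot\kappa|\le\eps$. Its value is the least $L$ with $b(L)\le\eps$. Suppose that $D>0$. Then $L\,b(L)\ge c$ for every feasible $L$, by \eqref{range} and $|\dot p|=|\dot\kappa|/\kappa^2$. So this least length tends to infinity as $\eps\to0$, and inverting \eqref{main} shows that it equals
\[
D/\eps+\gamma/\sqrt\eps+O(1)\,.
\]
In case~(a) we have $b(L)=\eps$ at this length, since $b$ is upper semicontinuous. So Theorem~\ref{thm:coil} applies, and every shortest curve consists of $\nu D/\eps+O(1)$ spirals. This contrasts with the generic chattering found in~\cite{KD2} for distant endpoints.
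\end{remark}

\section{Examples}\label{sec:ex}

The decimal values in this section come from numerical quadrature of \eqref{Lambda}. No proof depends on them.

\subsection{Example 1: joining two circles}

Examples 3a and 3b of~\cite{KNS} have $z_0=0$, $v_0=e^{i\pi/3}$, $z_f=0.4+0.4i$, $v_f=e^{i\pi/4}$ and $\kappa_f=2$, with $\kappa_0=5$ and $\kappa_0=8$ respectively. For $L=0.6$, the computations there give five spirals in the first instance and apparent chattering in the second. Remark~\ref{rem:closed} applies to both sets of end data and gives the following values.
\begin{center}
\begin{tabular}{cccccc}
\hline
$\kappa_0$ & $\ell$ & $k$ & $D$ & $\tau$ & $\nu$\\
\hline
$5$ & $0.689$ & $1.21$ & $5.98$ & $2.42$ & $0.078$\\
$8$ & $0.708$ & $1.18$ & $9.01$ & $3.77$ & $0.049$\\
\hline
\end{tabular}
\end{center}
For large $L$ neither instance chatters. In the first, a solution gains on average one spiral for every $12.7$ units of length. Its least curvature tends to $\sqrt{2/\pi}\,k\approx0.97$, which is less than half of either end curvature.

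\subsection{Example 2: sharpness of the remainder}

If $\kappa_0=\kappa_f$, then a solution satisfies $|\kappa(t)-\kappa_0|\le b(L)\min\{t,L-t\}$. Integration gives
\[
b(L)\ge4\,|\Theta-\kappa_0L|/L^2.
\]
In case~(e) with $v_0\ne v_f$, as in Example~1 of~\cite{KNS}, it follows that $b(L)\asymp L^{-2}$.

Next, let the two end osculating circles coincide as oriented circles. Then $b(L)=0$ along an arithmetic progression of lengths, while $b(L)\ge4\pi/L^2$ midway between consecutive terms. So $L^2b(L)$ is bounded but has no limit. For general data, \eqref{main} therefore cannot be continued by a constant multiple of $L^{-2}$.

\section{Conclusion}\label{sec:concl}

We have found the minimax spirality of long curves to within $O(L^{-2})$ for all end data. The signs of the end curvatures decide whether a solution stays bounded, or spreads over a distance of order $\sqrt L$ or $L$. For equally oriented, nonconcentric end circles, we have also found the osculating circles of every solution to within $O(1/L)$, and its number of spirals to within a bounded error.

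We have not counted the arcs in cases (b)--(e) of Theorem~\ref{thm:class}. For (c) and (d), a natural first step is to solve the two problems in \eqref{gamma}. That would give the values of $\gamma_1$ and $\gamma_2$, and it would show whether the limiting curves chatter. In case~(a), it remains open whether a solution is determined by its length and its total turning.

\end{document}
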